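# The Loss of the Chebyshev Rule for Strategy Selection

Claude

*Autonomous unpublished manuscript*

*Abstract*—Devroye's probabilistic search weights each of $M$ strategies by an empirical Chebyshev bound. The cumulative loss of this rule is determined for one measurement per iteration. With finite variances, a unique best strategy, and sparse but unending uniform sampling, the loss grows almost surely like $\sqrt n$, with a constant that does not depend on the means. After a truncation of the weights and a choice of parameters that uses no knowledge of the environment, the expected loss is $O(M^{1-1/p}n^{1/p})$ for every $p\in(1,2]$ for which the $p$th moments exist, provided that a skew index of the best strategy is finite. For $p=2$ the index is always finite and enters linearly. No procedure can replace it by a smaller power. Moreover, in every finite-variance environment, any procedure with such a bound must use each inferior strategy asymptotically as often as this rule does, up to a constant factor.

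## I. Introduction

Devroye [1] proposed to select strategies in a random environment with probabilities derived from Chebyshev's inequality. The rule stores a count, a mean, and a mean square for each strategy, and it is invariant under changes of origin and scale. He studied its convergence and asked whether optimal sequences of search parameters exist. Later rules of similar form use exponential bounds instead [2]. We ask what the Chebyshev rule costs, and whether that cost is a defect of so crude an inequality.

The first answer is that the cost does not depend on how bad the inferior strategies are. Suppose that the variances $\sigma_i^2$ are finite, the first strategy is the only best one, and uniform sampling never stops but takes $o(\sqrt n)$ of the first $n$ measurements, as specified in Theorem 2. Then the cumulative loss satisfies

$$R_n\sim\sqrt{2\gamma n}\,(\sigma_2+\cdots+\sigma_M)\quad\text{with probability one},\tag{1}$$

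where $\gamma$ is the parameter of the rule. The second answer is that a cost of this form is the necessary price of a guarantee valid in all finite-variance environments.

When a bound on the $p$th moments is known, $1<p\le2$, the minimax expected loss, or regret, has order $M^{1-1/p}n^{1/p}$ and is attained with robust estimates of the means [3], [4]. Without such a bound, Genalti and Metelli [5] show that the best uniform rate for $p=2$ deteriorates to $n^{2/3}$. The faster rates have been recovered, usually up to logarithms, under a known kurtosis bound [6], bounded responses [7], a sign condition on truncated means [8], [9], or symmetry [10]. The closest result is that of Do and Nguyen [11]. Their procedure is given two "visibility" constants of the best strategy and has worst-case regret of order $(M\log n)^{1-1/p}n^{1/p}$. If the constants are unknown, their bound acquires a divergent factor and an additive term that depends on the environment.

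Theorem 1 shows that the Chebyshev rule, with its bounds cut off at one, needs neither these constants, nor the logarithm, nor robust estimates. Its regret is $O(M^{1-1/p}n^{1/p})$, with an explicit dependence on the scale of the environment and on a skew index $\kappa$ of the best strategy. This index equals one under symmetry, is bounded under visibility, and is finite for every law of finite variance.

In a fixed environment the rule loses a power of $n$, whereas the procedure of [11] loses only $\log n$ when its constants are correct. Theorem 3 shows that this cannot be avoided. For finite variances, any procedure with the same guarantee must allocate its measurements at least as generously, strategy by strategy and up to a constant factor. This also fixes the order of the search parameters.

Several ideas are borrowed. Bounding the waiting time of the best strategy is standard for randomized rules [2], [12], and damping exploration by $1/M$ appears in [13]. The lower bound plants a rare favorable response, as in [5], [7], whose bounds vanish with the gaps between the means; ours does not. An almost sure loss independent of the gaps was found for a different, index-based rule in [14]. The index $\kappa$ and Lemma 2 are one-sided quantitative relatives of results on Student's statistic in [15], [16].

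## II. The Selection Procedure

The *environment* has strategies $z_1,\dots,z_M$, $M\ge2$. Each application of $z_i$ gives an independent response $\zeta$ with law $F_i$ and mean $Q_i$. Small responses are desired. We label the strategies so that $Q_1=\min_iQ_i$ and put $\Delta_i=Q_i-Q_1$. For $1<p\le2$, let $p'=p/(p-1)$ and

$$\sigma_{i,p}=\Big(\int|\zeta-Q_i|^p\,dF_i\Big)^{1/p},\qquad \Lambda_p=\max_i\max\{\sigma_{i,p},\Delta_i\}.\tag{2}$$

The environment is of the $L_p$ *type* if $\Lambda_p<\infty$. We write $\sigma_i=\sigma_{i,2}$.

The search parameters are $\gamma>0$, $r\ge1$, and numbers $\alpha_j\in[0,1/2]$. Throughout, $\theta=1/(r+1)$. The first $M$ measurements use each strategy once. Measurement $j>M$ is made as follows.

1) Let $\nu_i$, $\mu_i$, and $\tau_i$ be the number, the mean, and the mean square of the past responses of $z_i$. Let $\mu_*=\min_i\mu_i$. One minimizing strategy, chosen by any fixed order, is the *basepoint*.

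2) Compute
$$\beta_i=\frac{\tau_i-\mu_i^2}{\nu_i(\mu_i-\mu_*)^2}\ \text{ if }\mu_i>\mu_*,\qquad \beta_i=\infty\ \text{ otherwise}.\tag{3}$$

3) In the *capped* rule, replace $\beta_i$ by $\min\{\beta_i,1\}$ for every strategy except the basepoint. In the *uncapped* rule, omit this step.

4) Form the weights
$$u_i=\frac{\gamma}{\gamma+\beta_i^{-r}}\in[0,1],\qquad U=\sum_iu_i.\tag{4}$$

5) With probability $\alpha_j$, make a *forced* selection, uniformly at random. Otherwise make a *free* selection according to the weights. Thus $z_i$ is applied with probability
$$\pi_{i,j}=\alpha_j/M+(1-\alpha_j)u_i/U.\tag{5}$$

The uncapped rule with $r=1$ is that of [1, (36), (37)], in the one-measurement form of Remark 1 after Theorem 3 there. We have $1\le U\le\bar U$, where $\bar U=1+\gamma M$ for the capped rule and $\bar U=M$ for the uncapped rule. The *tuned rule* is the capped rule with $\gamma=1/M$ and

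$$\alpha_j=\tfrac12(M/j)^{1-\theta}.\tag{6}$$

Let $\nu_{i,n}$ be the number of uses of $z_i$ in the first $n$ measurements. The *loss* is $R_n=\sum_i\Delta_i\nu_{i,n}$, and the *regret* is $ER_n$.

Let $X$ be a response minus its mean, and let $\psi(x)=\max\{-1,\min\{1,x\}\}$. The *skew index* of the law is the least $\kappa\in[1,\infty]$ such that

$$E\psi(\lambda X)\le\kappa\,E\psi^2(\lambda X)\qquad\text{for all }\lambda>0.\tag{7}$$

It does not depend on origin or scale, and it is large when rare favorable responses carry much of the mean. Let $\kappa_i$ be the index of $F_i$.

*Lemma 1:* i) A law symmetric about its mean has $\kappa=1$.

ii) If $0<\sigma^2=EX^2<\infty$ and $s^2=E\min\{X^2,\sigma^2\}$, then $\kappa\le\sigma/s\le2\sigma/E|X|$.

iii) Suppose that the visibility condition of [11] holds with constants $b\ge0$ and $0<q\le1/2$. That is, for every Borel set $\Gamma$ with $0<\rho=P\{X\notin\Gamma\}\le q$,
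$$E\{X;X\in\Gamma\}\le b\sqrt{\rho(1-\rho)\operatorname{var}(X\mid X\in\Gamma)}.$$
Then $\kappa\le\max\{1+b/2,\,q^{-1/2}\}$.

*Lemma 2:* Let $\kappa<\infty$, and let $S_k$ and $T_k$ be the sum and the sum of squares of $k$ independent copies of $X$. Put $Z_k=S_k^+/\sqrt{T_k}$, with $0/0=0$. Then $Z_k^2\le k$, and
$$P\{Z_k>6\kappa\sqrt x\}\le3e^{-x/8},\qquad x>0.$$

Both lemmas are proved in the Appendix.

Finally, an arbitrary sequential procedure, possibly randomized, is called *$(r,A)$-safe* if, in every $L_2$-type environment and for all $n\ge M$,

$$ER_n\le A\,(\max_i\kappa_i)^r\Lambda_2\sqrt{Mn}.\tag{8}$$

In this definition $r$ may be any positive number.

## III. A Bound for Finite Time

*Theorem 1:* Consider either rule with $r\ge1$, $1/M\le\gamma\le1$, and $\alpha_j$ given by (6). Let $1<p\le2$. In every $L_p$-type environment with $\kappa_1<\infty$, and for all $n\ge M$,

$$ER_n\le C\left[(\gamma Mn)^{1/p}\Big(\sum_i\sigma_{i,p}^{p'}\Big)^{1/p'}+\sigma_{1,p}\Big(\frac{\kappa_1^{2r}\bar U}{\gamma}\Big)^{1/p'}n^{1/p}+\Big(\frac nM\Big)^\theta\sum_i\Delta_i\right],\tag{9}$$

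where $C$ depends only on $p$ and $r$. In particular, the tuned rule satisfies

$$ER_n\le C\Lambda_p\,(\kappa_1^{2r}M)^{1-1/p}\,n^{1/p},\tag{10}$$

and it is $(r,A)$-safe with $A$ depending only on $r$.

*Proof:* The value of $C$ may change from line to line. We use three standard facts.

- Martingale differences $Y_l$ satisfy $E|\sum Y_l|^p\le2\sum E|Y_l|^p$ [17].
- Doob's maximal inequalities apply to averages of i.i.d. variables, which form a reversed martingale [18].
- A sum $G$ of independent $[0,1]$-valued variables satisfies Chernoff's bounds $P\{G\le EG/2\}\le e^{-EG/8}$ and, for $x\ge EG$, $P\{G\ge2x\}\le e^{-x/3}$.

Draw all responses in advance, and let $\mathcal T$ be the $\sigma$-field they generate. Let $S_{i,k}$ and $T_{i,k}$ be the sum and the sum of squares of the first $k$ centered responses of $z_i$. Given $\mathcal T$ and the past,

$$\frac{u_i}{2\bar U}\le P\{\text{measurement } j\text{ is a free selection of }z_i\}\le u_i.\tag{11}$$

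If $\nu_i=k$ and $\mu_i>\mu_*$, then before capping

$$\beta_i=\frac{T_{i,k}-S_{i,k}^2/k}{k^2(\mu_i-\mu_*)^2}.\tag{12}$$

Let $d_j$ be the value of $(\mu_*-Q_1)^+$ just before measurement $j>M$. For $\Delta_i>0$, assign each use of $z_i$ up to time $n$ to the first of the following classes that fits.

1. It is initial or forced.
2. $\mu_i\le Q_i-\Delta_i/3$.
3. $d_j>\Delta_i/3$.
4. None of these holds.

Let $N_{i1},\dots,N_{i4}$ be the sizes of the classes, and let $e_i=E\nu_{i,n}$.

*Classes 1 and 2:* By (6), $EN_{i1}\le C(n/M)^\theta$. The last use in class 2 is made at a count $k\ge N_{i2}$ with $|S_{i,k}|\ge k\Delta_i/3$. The process $S_{i,\nu_{i,j}}$ is a martingale with respect to the observed history, and the $p$th absolute moments of its first $n$ increments sum to $\sigma_{i,p}^pe_i$. Hence

$$\Delta_iEN_{i2}\le3E\max_{j\le n}|S_{i,\nu_{i,j}}|\le C\sigma_{i,p}e_i^{1/p}.\tag{13}$$

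Since the $\ell_2$ norm is at most the $\ell_p$ norm, $T=T_{i,\nu_{i,n}}$ also satisfies $E\sqrt T\le\sigma_{i,p}e_i^{1/p}$.

*Class 4:* Here the selection is free and $\mu_i-\mu_*>\Delta_i/3$. By (12) and $u_i\le\gamma\beta_i^r$, a use at count $k$ satisfies

$$(k\Delta_i)^{2r}\le\gamma(9T_{i,k})^r/u_i.\tag{14}$$

Let $H_i$ be the sum of $1/u_i$ over the free selections of $z_i$ up to time $n$. By (11), $E\{H_i\mid\mathcal T\}\le n$. The counts $k$ in (14) are distinct positive integers, so summation gives $N_{i4}^{2r+1}\Delta_i^{2r}\le C\gamma H_iT^r$. By Hölder's inequality,

$$(EN_{i4})^{2r+1}\Delta_i^{2r}\le C\gamma\,EH_i\,(E\sqrt T)^{2r}\le C\gamma n\,\sigma_{i,p}^{2r}e_i^{2r/p}.$$

If $EN_{i4}\ge e_i/2$, then, because $2r\ge p$,

$$(\Delta_ie_i)^{2r}\le C\sigma_{i,p}^{2r}\,\gamma n\,e_i^{2r/p-1}\le C\sigma_{i,p}^{2r}(\gamma n+e_i)^{2r/p}.$$

Otherwise $e_i\le2E(N_{i1}+N_{i2}+N_{i3})$. In both cases,

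$$\Delta_ie_i\le C\sigma_{i,p}(\gamma n+e_i)^{1/p}+C\Delta_i(n/M)^\theta+2\Delta_iEN_{i3}.\tag{15}$$

Since $\sum_i(\gamma n+e_i)\le2\gamma Mn$, summation and Hölder's inequality turn the first two terms of (15) into the first and last terms of (9).

*Class 3:* We have $\sum_i\Delta_iN_{i3}\le3\sum_{M<j\le n}d_j$. From now on $S_k$, $T_k$, and $Z_k$ refer to $z_1$. If $\nu_1=k$ and $d_j>0$, then both $d_j$ and $\mu_1-\mu_*$ lie in $[0,S_k/k]$. Let $D_k$ be the number of such times $j$, and put $B=\bar U(1+1/\gamma)\ge M$. We claim that

$$E\{D_k\mid\mathcal T\}\le CB(1+Z_k)^{2r}.\tag{16}$$

At most one selection of $z_1$ is made at count $k$. Therefore the sum of $\pi_{1,j}$ over the times with $\nu_1=k$ has conditional expectation at most one, given $\mathcal T$.

Suppose first that $Z_k^2\le k/2$. At a time counted by $D_k$ we have $T_k-S_k^2/k\ge T_k/2>0$, so $1/\beta_1\le\max\{1,2Z_k^2\}$ by (12), with or without the cap. By (11), $\pi_{1,j}\ge1/[CB(1+Z_k)^{2r}]$, and (16) follows. This case holds for all $\gamma>0$ and all $\alpha_j\le1/2$.

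Suppose next that $Z_k^2>k/2$. Let $\Phi_j$ be one plus the number of forced selections of $z_1$ before time $j$. It is independent of $\mathcal T$, it is at most $\nu_{1,j-1}$, and

$$E\Phi_j\ge\tfrac12+\tfrac12M^{-\theta}\int_M^jt^{\theta-1}dt\ge\tfrac12(j/M)^\theta.$$

Put $J=M(4k)^{r+1}$. For $j\le J$ we have $\pi_{1,j}\ge1/[2M(4k)^r]$, so these times contribute at most $2M(4k)^r$ to (16). For $j>J$ we have $E\Phi_j\ge2k$, so these times contribute at most

$$\sum_{j>J}P\{\Phi_j\le k\}\le\sum_{j\ge1}\exp\{-(j/M)^\theta/16\}\le CM.$$

Since $k<2Z_k^2$, (16) is proved.

Now separate the counts $k\le K$ from the counts $k>K$, for any $K>0$:

$$E\sum_{M<j\le n}d_j\le CB\sum_{k\le K}\frac{E\{(1+Z_k)^{2r}|S_k|\}}k+nE\sup_{k>K}\frac{|S_k|}k.$$

Lemma 2 gives $\|(1+Z_k)^{2r}\|_{p'}\le C\kappa_1^{2r}$, and $\|S_k\|_p\le2\sigma_{1,p}k^{1/p}$. By the inequalities of Hölder and Doob, the right side is at most

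$$C\sigma_{1,p}\big(B\kappa_1^{2r}K^{1/p}+nK^{-1/p'}\big).$$

Taking $K=n/(B\kappa_1^{2r})$ and using $B\le2\bar U/\gamma$ gives the middle term of (9). For the tuned rule, $\bar U/\gamma=2M$ and $\theta\le1/p$, so (10) follows. This completes the proof.

*Remark 1:* For $r=1$ and $p=2$, Lemma 1 turns (9) into a bound for the tuned rule in every $L_2$-type environment:

$$ER_n\le C\left[\sqrt{n\sum_i\sigma_i^2}+\frac{\sigma_1^2}{\int|\zeta-Q_1|\,dF_1}\sqrt{Mn}+\sqrt{\frac nM}\sum_i\Delta_i\right].$$

The fraction in the middle term is read as zero if $\sigma_1=0$. It is at most the range of $F_1$, and at most $\sigma_1$ times the square root of its kurtosis. Thus the environments of [6] and [7] are covered without knowledge of either quantity.

*Remark 2:* The order $M^{1/p'}n^{1/p}$ cannot be improved, even when all $\kappa_i=1$. To see this, reverse the signs in the two-point construction of [3]. Let every response equal $q^{-1/p}$ with probability $q=M/(6n)$, and zero otherwise. For this law the left side of (7) is nonpositive. Under any procedure, some $z_i$ has $E\nu_{i,n}\le n/M$. With probability at least $1/6$, it is used at most $3n/4$ times and returns only zeros. Making its response identically zero leaves these runs unchanged. In the new environment, $\Lambda_p\le2$ and $ER_n\ge nq^{1/p'}/24$.

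## IV. The Limit of the Loss

*Theorem 2:* Let the environment be of the $L_2$ type. Consider either rule with $r\ge1$, $\gamma>0$, $\sum_j\alpha_j=\infty$, and $j^{1-\theta}\alpha_j/M\to a\in[0,\infty)$.

i) If $z_1$ is the only best strategy, then for $i\ge2$, $\nu_{i,n}/n^\theta\to x_i$ with probability one, where $x_i$ is the largest nonnegative root of

$$\theta x^{r+1}=ax^r+\gamma(\sigma_i/\Delta_i)^{2r}.\tag{17}$$

ii) If in addition $\sum_{j\le n}\alpha_j/\log n\to\infty$, the convergence in i) also holds in the mean.

iii) For the tuned rule, whether or not the best strategy is unique, every $i$ with $\Delta_i>0$ satisfies

$$\limsup_{n\to\infty}\frac{E\nu_{i,n}}{(n/M)^\theta}\le C\Big(1+\frac{\sigma_i^2}{\Delta_i^2}\Big)^{r\theta},\tag{18}$$

where $C$ depends only on $r$.

*Proof:* Parts ii) and iii) are proved in the Appendix. In the proof of i), all statements hold with probability one.

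Every strategy is forced infinitely often. By the strong law, $z_1$ is eventually the basepoint, and $\nu_i\beta_i\to\sigma_i^2/\Delta_i^2$ for $i\ge2$. Thus the cap is eventually inactive and $U\to1$.

Fix $i\ge2$, and put $c=\gamma(\sigma_i/\Delta_i)^{2r}$ and $\Pi_j=\sum_{M<l\le j}\pi_{i,l}$. Since $\Pi_j\to\infty$, Lévy's extension of the Borel–Cantelli lemma [18] gives $\nu_{i,j}/\Pi_j\to1$. By (5),

$$\Pi_j-\Pi_{j-1}=(a+o(1))j^{\theta-1}+(c+o(1))\Pi_{j-1}^{-r},\tag{19}$$

where both terms are nonnegative. Note that $\theta-1=-r\theta$, and that the increments of $yj^\theta$ are asymptotic to $\theta yj^{\theta-1}$.

If $y>x_i$, then $a+cy^{-r}<\theta y$. Hence, for large $j$, the sequence $\Pi_j-yj^\theta$ decreases whenever it is positive. It never rises by more than one, so it is bounded above. If $0<y<x_i$, then $a+cy^{-r}>\theta y$. The sequence then eventually increases whenever it is negative, and it never falls by more than $y$, so it is bounded below. Therefore $\Pi_j/j^\theta\to x_i$. This completes the proof.

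*Corollary 1:* For $r=1$, under the conditions of i),

$$\frac{R_n}{\sqrt n}\to\sum_{i\ge2}\Big(a\Delta_i+\sqrt{a^2\Delta_i^2+2\gamma\sigma_i^2}\Big)\tag{20}$$

with probability one. For $a=0$ this is (1).

## V. Optimality

We now show that the allocation (18) is imposed by the guarantee (8).

*Theorem 3:* Let $r>0$ and $\theta=1/(r+1)$, and let a procedure be $(r,A)$-safe. In every $L_2$-type environment, every $i$ with $\Delta_i>0$ satisfies

$$\liminf_{n\to\infty}\frac{E\nu_{i,n}}{(n/M)^\theta}\ge\frac1{16(4A)^{2\theta}}\Big(4+\frac{\sigma_i^2}{\Delta_i^2}\Big)^{r\theta}.\tag{21}$$

Consequently, no procedure is $(r,A)$-safe with $r<1$.

*Proof:* Write $\Delta=\Delta_i$. Suppose that $y>0$ and $E\nu_{i,n}\le yn^\theta$ for infinitely many $n$. For such $n$ put $k=\lceil2yn^\theta\rceil=o(n)$, so that $P\{\nu_{i,n}\le k\}\ge1/2$.

Form a second environment by subtracting $4k\Delta$ from each response of $z_i$, independently, with probability $1/(2k)$. The mean of $z_i$ falls by $2\Delta$, so every other strategy now has gap at least $\Delta$.

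Run the procedure in both environments with the same underlying responses and randomization. With probability at least $1/2$, independently of the first run, none of the first $k$ responses of $z_i$ is altered. If also $\nu_{i,n}\le k$ in the first run, the two runs coincide. The second regret is therefore at least $\Delta(n-k)/4$.

The altered law has variance $\tilde\sigma^2\sim8k\Delta^2$, and for large $k$ the new value of $\Lambda_2$ is $\tilde\sigma$. If $X$ is the original centered response, the quantity $s^2$ of Lemma 1 for the altered law is at least

$$\Big(1-\frac1{2k}\Big)E\min\{(X+2\Delta)^2,\tilde\sigma^2\}\longrightarrow\sigma_i^2+4\Delta^2.$$

The other skew indices are fixed and finite. Hence the square of the largest index in the second environment is at most $(1+o(1))\,8k/(4+\sigma_i^2/\Delta^2)$. Squaring (8) gives

$$\frac{\Delta^2(n-k)^2}{16}\le(1+o(1))A^2Mn\,\Delta^2(8k)^{r+1}\Big(4+\frac{\sigma_i^2}{\Delta^2}\Big)^{-r}.$$

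Since $(8k)^{r+1}\sim(16y)^{r+1}n$, we obtain

$$(16y)^{r+1}\ge\frac{(4+\sigma_i^2/\Delta^2)^r}{16A^2M},$$

which proves (21). If $r<1$, then $\theta>1/2$, and (21) contradicts (8). This completes the proof.

Theorem 1, (18), and (21) together give the following result.

*Corollary 2:* An $(r,A)$-safe procedure exists for some $A$ if and only if $r\ge1$. For $r\ge1$, compare the tuned rule with any $(r,A)$-safe procedure. In every $L_2$-type environment and for every inferior strategy,

$$\limsup_{n\to\infty}\frac{E\nu_{i,n}\text{ under the tuned rule}}{E\nu_{i,n}\text{ under the other procedure}}\le CA^{2\theta},$$

where $C$ depends only on $r$.

*Remark 3:* Chebyshev's exponent $r=1$ is thus the extreme admissible one. At this exponent, (21) says that each inferior strategy asymptotically costs at least $\sigma_i\sqrt{n/M}/(64A)$, however small its gap. Larger exponents reduce the regret in a fixed environment to order $n^{1/(r+1)}$, at the price of the factor $\kappa^r$ in the worst case.

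## VI. Choice of the Search Parameters

Let $r=1$, and suppose that a rule whose parameters satisfy the conditions of Theorem 2 ii) is $(1,A)$-safe. Compare its limits with (8) and (21), first for noiseless responses with $\Delta_i=1$ for $i\ge2$, and then for unit Gaussian noise with $\Delta_i\to0$. It follows that both $a$ and $\sqrt{2\gamma}$ lie between $1/(64A\sqrt M)$ and $2A/\sqrt M$. Thus, for $A$ bounded independently of $M$, the orders $\alpha_j\asymp\sqrt{M/j}$ and $\gamma\asymp1/M$ of the tuned rule are necessary.

The cap is needed as well, because many strategies that tie for the lead can crowd out the best one.

*Theorem 4:* Let $\mathcal S$ be the class of environments with $\Lambda_2\le1$ in which every law is symmetric about its mean. For the uncapped rule with $r=1$, any $\gamma>0$, $\sum_j\alpha_j=\infty$, and $\sqrt j\,\alpha_j$ converging to a finite limit,

$$\liminf_{n\to\infty}\ \sup_{\mathcal S}\frac{ER_n}{\sqrt n}\ge cM^{3/4},$$

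where $c>0$ is an absolute constant. This order is attained with $\gamma=M^{-1/2}$ and (6).

*Proof:* The last statement follows from (9) with $\bar U=M$. With unit variances, (20) and Fatou's lemma give the lower bound $(M-1)\sqrt{2\gamma}$. We may therefore assume that $\gamma<M^{-1/2}/20$.

Put $k=\lceil4\gamma n/M\rceil$ and $\Delta=k^{-1/2}$. Let $F_1$ be standard Gaussian, and let all other responses equal $\Delta$. Consider the event

$$\Omega=\{S_l\ge3l\Delta\ \text{ and }\ T_l\le2l\ \text{ for }k\le l\le2k\}.$$

The first requirement holds if $S_k\ge8\sqrt k$ and $\max_{k\le l\le2k}|S_l-S_k|\le2\sqrt k$. The second holds with probability tending to one. By independence and Kolmogorov's inequality, $P\{\Omega\}$ exceeds a positive absolute constant for large $n$.

On $\Omega$, whenever $k\le\nu_1\le2k$, the other $M-1$ strategies all have weight one, while $\beta_1\le1/2$. Thus $\pi_{1,j}\le(\alpha_j+\gamma)/M$. Given $\mathcal T$, the expected number of selections of $z_1$ at these counts up to time $n$ is at most $\gamma n/M+O(\sqrt n)\le k/2$. Hence $\nu_{1,n}\le2k\le n/2$ with conditional probability at least $1/2$. For large $n$ and an absolute constant $c>0$,

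$$ER_n\ge P\{\Omega\}\,n\Delta/4\ge c\sqrt{Mn/\gamma}\ge cM^{3/4}\sqrt n.$$

This completes the proof.

*Example:* The test problem in [1] has $M=10$ and uniform noise with $\sigma_i=2/\sqrt3$. With the values $\gamma=1$ and $\alpha_j=(0.2/j)^{0.8}$ used there, the one-measurement rule satisfies $R_n/\sqrt n\to6\sqrt6\approx14.7$, with probability one and in the mean.

The other sequence used in [1], $\alpha_j=0.2/j$, has the same almost sure limit, but in some environments its regret is much larger. Let $M=2$, let $z_1$ return 0 or 1 with equal probabilities, and let $z_2$ always return $3/4$. While $z_1$ has shown only ones, it is selected only when forced. This persists until time $n$ with probability $\frac12\prod_{2<j\le n}(1-\alpha_j/4)\asymp n^{-0.05}$. The regret is then at least of order $n^{0.95}$. Hence the additional condition in Theorem 2 ii) cannot simply be dropped.

## VII. Conclusion

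With finite variances, a unique best strategy, and sparse uniform sampling, the Chebyshev rule charges each inferior strategy in proportion to its standard deviation, whatever its mean. Once capped and tuned, it attains the minimax order for every $p\in(1,2]$ on environments of bounded skew index, without knowing $p$, the scale, or the index. For finite variances, no procedure with the same guarantee improves its asymptotic allocation by more than a constant factor in any environment.

The constants in these comparisons have not been optimized. The version of [1] with growing batches and a separate basepoint test is not covered.

## Appendix

In the first two proofs, $g(\lambda)=E\psi^2(\lambda X)$.

### Proof of Lemma 1

Part i) holds because $\psi$ is odd.

For ii), take $\sigma=1$. Always $E\psi(\lambda X)\le\sqrt{g(\lambda)}$. Since $EX=0$, we also have

$$E\psi(\lambda X)\le\lambda E\{|X|;\lambda|X|>1\}\le\lambda\sqrt{g(\lambda)}.$$

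Moreover, $\sqrt{g(\lambda)}\ge s\min\{1,\lambda\}$. Hence $E\psi(\lambda X)\le g(\lambda)/s$, and $s\le1$. Finally,

$$E|X|\le E\min\{|X|,1\}+E\{|X|;|X|>1\}\le2s.$$

For iii), take $\Gamma=[-1/\lambda,1/\lambda]$ and $v=\lambda^2E\{X^2;X\in\Gamma\}$, so that $g(\lambda)=\rho+v$. If $\rho=0$, then $E\psi(\lambda X)=0$. If $0<\rho\le q$, then

$$E\psi(\lambda X)\le\rho+b\sqrt{\rho v}\le(1+b/2)g(\lambda).$$

If $\rho>q$, then $E\psi(\lambda X)\le\sqrt{g(\lambda)}\le g(\lambda)/\sqrt q$.

### Proof of Lemma 2

By the Cauchy–Schwarz inequality, $Z_k^2$ is at most the number of nonzero terms. If $kP\{X\ne0\}\le x$, Chernoff's bound therefore gives $P\{Z_k^2>2x\}\le e^{-x/3}$, which suffices.

Otherwise choose $\lambda$ with $kg(\lambda)=x$. This is possible because $g$ is continuous and runs from $0$ to $P\{X\ne0\}$. Put $Y_l=\psi(\lambda X_l)$ and $G=\sum_lY_l^2$, so that $EG=x$. Since $e^y\le1+y+y^2$ on $[-1,1]$, (7) gives $E\exp(\sum_lY_l)\le e^{(\kappa+1)x}$. Thus, outside an event of probability at most $e^{-x}+e^{-x/8}+e^{-x/3}$,

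$$\sum_lY_l\le3\kappa x,\qquad x/2\le G\le2x.$$

At most $G$ terms have $\lambda X_l>1$, so

$$\lambda S_k\le\sum_lY_l+\sum_{l:\lambda X_l>1}\lambda X_l\le3\kappa x+\lambda\sqrt{GT_k}.$$

Dividing by $\lambda\sqrt{T_k}\ge\sqrt G\ge\sqrt{x/2}$ gives $Z_k\le(3\kappa+1)\sqrt{2x}<6\kappa\sqrt x$.

### Proof of Theorem 2 ii) and iii)

We use the notation of the proof of Theorem 1, and we assume that $\sum_{j\le n}\alpha_j/\log n\to\infty$, which holds for (6). The estimates below do not require a unique best strategy. We also use the Hsu–Robbins theorem [19]: partial sums of centered i.i.d. variables with finite variance satisfy $\sum_kP\{|S_k|\ge k\delta\}<\infty$ for every $\delta>0$. Fix $i$ with $\delta=\Delta_i/3>0$.

*Classes 1 and 2:* The variable $N_{i1}$ is a sum of independent indicators with mean $O(n^\theta)$, so $N_{i1}/n^\theta$ has bounded second moment. By the Hsu–Robbins theorem, $EN_{i2}=O(1)$.

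*Class 3:* Lemmas 1 and 2 give $P\{Z_k^2>k/2\}\le3e^{-\eta k}$, where $\eta=1/(576\kappa_1^2)>0$. Since $\nu_{1,j-1}\ge\Phi_j$ and $\Phi_j$ is independent of $\mathcal T$, the probability that $Z_k^2>k/2$ at $k=\nu_{1,j-1}$ is at most

$$\frac{3Ee^{-\eta\Phi_j}}{1-e^{-\eta}}\le\frac{3\exp\{-(1-e^{-\eta})E\Phi_j\}}{1-e^{-\eta}}.$$

This is summable in $j$, because $E\Phi_j/\log j\to\infty$. The first case of (16) applies to all other times, so

$$EN_{i3}\le O(1)+CB\sum_{k\le n}E\{(1+Z_k)^{2r};S_k>k\delta\}.$$

Split each expectation at $Z_k=6\kappa_1\sqrt{8(r+1)\log n}$. The lower parts sum to $O(\log^rn)$ by the Hsu–Robbins theorem. The upper parts sum to $O(1)$, since each event has probability at most $3n^{-r-1}$ and $Z_k^2\le n$. Hence $EN_{i3}=o(n^\theta)$.

*Class 4:* Let $V=\sup_kT_{i,k}/k$. Doob's inequality gives $P\{V>v\}\le\sigma_i^2/v$, so $EV^h\le\sigma_i^{2h}/(1-h)$ for $0<h<1$. Substituting $T_{i,k}\le kV$ in (14) and summing, we obtain

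$$N_{i4}^{r+1}\le(r+1)\gamma H_i(9V/\Delta_i^2)^r.$$

Let $1\le t<1+1/r$, so that $t\theta\le tr\theta<1$. Jensen's inequality conditional on $\mathcal T$, followed by the moment bound for $V$, gives

$$\|N_{i4}\|_t\le C_{r,t}\,(\gamma n)^\theta(\sigma_i/\Delta_i)^{2r\theta}.\tag{22}$$

Thus $(N_{i1}+N_{i4})/n^\theta$ is uniformly integrable, while $(N_{i2}+N_{i3})/n^\theta\to0$ in the mean. Together with i), this proves ii). For the tuned rule, (22) with $t=1$ and the bound $EN_{i1}\le C(n/M)^\theta$ prove iii).

## References

[1] L. P. Devroye, "Probabilistic search as a strategy selection procedure," *IEEE Trans. Syst., Man, Cybern.*, vol. SMC-6, pp. 315–321, 1976.

[2] J. Bian and K.-S. Jun, "Maillard sampling: Boltzmann exploration done optimally," in *Proc. AISTATS*, 2022.

[3] S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, "Bandits with heavy tail," *IEEE Trans. Inform. Theory*, vol. 59, pp. 7711–7717, 2013.

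[4] L. Wei and V. Srivastava, "Minimax policy for heavy-tailed bandits," arXiv:2007.10493, 2020.

[5] G. Genalti and A. M. Metelli, "Parameter-free heavy-tailed bandits," arXiv:2607.29460, 2026.

[6] T. Lattimore, "A scale free algorithm for stochastic bandits with bounded kurtosis," in *Proc. NeurIPS*, 2017.

[7] H. Hadiji and G. Stoltz, "Adaptation to the range in $K$-armed bandits," *J. Mach. Learn. Res.*, vol. 24, 2023.

[8] J. Huang, Y. Dai, and L. Huang, "Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits," in *Proc. ICML*, 2022.

[9] G. Genalti, L. Marsigli, N. Gatti, and A. M. Metelli, "$(\varepsilon,u)$-adaptive regret minimization in heavy-tailed bandits," in *Proc. COLT*, 2024.

[10] A. Tamás, S. Szentpéteri, and B. C. Csáji, "Data-driven upper confidence bounds with near-optimal regret for heavy-tailed bandits," arXiv:2406.05710, 2024.

[11] N. T. Do and D. H. Nguyen, "Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits," arXiv:2611.12140, 2026.

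[12] S. Agrawal and N. Goyal, "Further optimal regret bounds for Thompson sampling," in *Proc. AISTATS*, 2013.

[13] T. Jin, X. Yang, X. Xiao, and P. Xu, "Thompson sampling with less exploration is fast and optimal," in *Proc. ICML*, 2023.

[14] W. Cowan and M. N. Katehakis, "Minimal-exploration allocation policies: Asymptotic, almost sure, arbitrarily slow growing regret," arXiv:1505.02865, 2015.

[15] P. S. Griffin, "Tightness of the Student $t$-statistic," *Electron. Commun. Probab.*, vol. 7, pp. 181–190, 2002.

[16] E. Giné, F. Götze, and D. M. Mason, "When is the Student $t$-statistic asymptotically standard normal?" *Ann. Probab.*, vol. 25, pp. 1514–1531, 1997.

[17] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, pp. 299–303, 1965.

[18] R. Durrett, *Probability: Theory and Examples*, 5th ed. Cambridge: Cambridge Univ. Press, 2019.

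[19] P. L. Hsu and H. Robbins, "Complete convergence and the law of large numbers," *Proc. Nat. Acad. Sci. USA*, vol. 33, pp. 25–31, 1947.
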